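# Joint and Strict Concavity of Rényi and Augustin Auxiliary Functions on von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary functions of a classical-quantum channel are scaled versions of its Rényi and Augustin information, and their Legendre transforms govern coding exponents. Cheng, Gao and Hsieh proved that the Petz and sandwiched auxiliary functions are concave in $s\in(-1,0)$. For the Augustin information, their argument requires a finite-dimensional output space or a finite von Neumann algebra.

We strengthen this theorem for every finitely supported prior and every output von Neumann algebra. Firstly, the auxiliary functions of the whole $\alpha$-$z$ family are jointly concave in $s=(1-\alpha)/\alpha$ and $z/\alpha$, for all $\alpha,z>0$. Secondly, they are continuously differentiable where $z>1-\alpha$, and this can fail on the line $z=1-\alpha$. Thirdly, the Petz functions on $(-1,\infty)$ and the sandwiched functions on $(-1,1)$ are strictly concave unless an information variance vanishes, in which case they are linear. For such priors and these two versions, we thereby answer the infinite-dimensional questions of Cheng, Gao and Hsieh, including differentiability of the information at order one.

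## 1. Introduction

The exponential behavior of the decoding error in channel coding is described by Legendre transforms of auxiliary functions. Concavity of an auxiliary function yields minimax and duality relations. Strict concavity and differentiability pair each rate in the relevant range with a single optimal order.

Let $\mathscr W:x\mapsto W_x$ be a channel whose outputs are normal states on a von Neumann algebra $\mathcal M$, and let $P$ be a prior. The $\alpha$-$z$ Rényi divergence [AD15, KU23, Kat23] defines the *Rényi information* and the *Augustin information*
$$
I^{\mathtt r}_{\alpha,z}:=\inf_\sigma D_{\alpha,z}(P\circ\mathscr W\|P\otimes\sigma),\qquad
I^{\mathtt a}_{\alpha,z}:=\inf_\sigma\sum_xP(x)D_{\alpha,z}(W_x\|\sigma),\tag{1.1}
$$
where $P\circ\mathscr W$ is the joint input-output state. We omit the superscript in statements that apply to both. The *auxiliary function* is
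$$
E_0(s,\gamma,P):=s\,I_{\frac1{1+s},\frac{\gamma}{1+s}},\qquad s>-1,\ \gamma>0 .\tag{1.2}
$$
Its restriction to $\gamma=1+s$ is the Petz version $E_0(s,P)$. Its restriction to $\gamma=1$ is the sandwiched version $E_0^*(s,P)$.

For classical channels, concavity in $s$ goes back to Gallager [Gal68] and Csiszár [Csi95]. Nakiboğlu [Nak18] established the differentiability and strictness properties of the classical Augustin information on general output spaces. His results are the model for ours.

The quantum concavity problem was raised by Holevo [Hol00]. Mosonyi and Ogawa [MO17] covered $s\ge0$ for matrices. Cheng, Gao and Hsieh [CGH22] then proved concavity of the Petz and sandwiched versions on $(-1,0)$. Their proof covers semifinite algebras for the Rényi information. For the Augustin information it needs densities bounded from below, which excludes infinite-dimensional Hilbert spaces. For such spaces they left open the existence and uniqueness of the Augustin mean, continuity and differentiability at $\alpha=1$, and continuity on $(-1,0)$.

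Several related results concern matrices. These include regularity of the Petz Augustin information below order one [CHT19] and of the sandwiched Rényi information [HT16], and fixed-point equations for $\alpha$-$z$ optimizers [MO21, RGT24]. On general algebras, the parameter dependence of the divergence of a *fixed* pair of states was studied by Hiai and Jenčová [HJ24] and by Kibe and Roy [KR26]. The latter prove convexity along each ray $z=\gamma\alpha$ and express the left derivative through an escort state. Their results on optimized quantities are finite-dimensional.

Our main results are Theorems 9, 11 and 12, which Table 1 compares with [CGH22]. Priors are finitely supported throughout, except in Corollary 10, which extends the concavity for $s<0$ to countably supported priors. To our knowledge, the joint concavity is new even for matrices.

| | [CGH22] | This paper |
|---|---|---|
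| Output algebra | semifinite (Rényi), finite (Augustin) | arbitrary |
| Concavity | in $s\in(-1,0)$, for $\gamma=1$ or $\gamma=1+s$ | jointly in $s>-1$, $\gamma>0$ |
| Differentiability | posed as a problem in infinite dimensions | $C^1$ for $s<\gamma$; can fail at $s=\gamma$ |
| Strict concavity | not treated | Petz ($s>-1$) and sandwiched ($-1<s<1$), if and only if the variance is positive |

*Table 1. Properties of the auxiliary functions in the order.*

The difficulty for $s<0$ is that $-E_0$ is an infimum of convex functions, so comparison states belonging to different parameters must be merged. In [CGH22] this is done by an analytic factorization. We use instead the operator geometric mean [PW75] of suitable powers of the two states. We estimate it by a spectral radius argument modeled on Pedersen's proof of the Löwner–Heinz inequality [Ped72]. The resulting inequality has a remainder term, which leads to strictness and differentiability.

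Section 2 fixes notation, and Section 3 treats a fixed pair of states. Section 4 proves the geometric mean inequality, and Section 5 contains the main theorems. Section 6 gives applications, and Section 7 concludes.

## 2. Preliminaries and Notation

We use Haagerup's spaces $L_p(\mathcal M)$, $0<p\le\infty$. For $\mathcal M=\mathcal B(\mathcal H)$ they can be identified with the Schatten classes. A *state* is a positive $\sigma\in L_1(\mathcal M)$ with $\operatorname{tr}\sigma=1$. We write $\mathsf s(\sigma)$ for its support, and $\rho\ll\sigma$ for $\mathsf s(\rho)\le\mathsf s(\sigma)$.

An element of $L_{1/c}(\mathcal M)$ is said to have *degree* $c\ge0$. **The symbol $\|X\|$ always denotes the (quasi-)norm of the space to which $X$ belongs.** We use the following standard facts [Ter81, FK86, Hia21, Ray02].

**(L1)** Degrees add under multiplication, and $\|XY\|\le\|X\|\|Y\|$, $\|X^*\|=\|X\|$, $\||X|^r\|=\|X\|^r$. In degree $c$, the function $\|X-Y\|^{\min\{1,1/c\}}$ is a complete metric. The norm is uniformly convex for $0<c<1$.

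**(L2)** If $XY=0$, then $X\mathsf s(YY^*)=0$. If $X,Y$ have equal degree and $X^*X\le Y^*Y$, then $X=kY$ for a contraction $k=k\mathsf s(YY^*)\in\mathcal M$. If $\begin{pmatrix}Y&X\\X^*&A\end{pmatrix}\ge0$ and the degree of $X$ is the average of those of $Y$ and $A$, then $X=Y^{1/2}kA^{1/2}$ for a contraction $k\in\mathcal M$. (These contractions are obtained in the crossed product. They are unique once cut by supports, so they are fixed by the dual action and lie in $\mathcal M$.)

**(L3)** On positive elements of a given degree, $X\mapsto X^r$ is continuous for $r>0$ and order preserving for $0<r\le1$.

### 2.1. Quantum Entropies

We replace $(\alpha,z)$ by the point $p=(a,b)$, where
$$
a=\frac\alpha{2z},\qquad b=\frac{1-\alpha}{2z},\qquad c:=a+b=\frac1{2z}.
$$
It ranges over $\Pi:=\{a>0,\ a+b>0\}$. We call $\{b=0\}$ the *axis*, $\{c=\frac12\}$ the *Petz line*, and $\{a=\frac12\}$ the *sandwiched line*. The conditions $z>1-\alpha$, $s<\gamma$ and $b<\frac12$ are equivalent.

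Let $\rho$ be a state and $\sigma\in L_1(\mathcal M)_+$. We set $\sigma^0=1$. For $b<0$, the symbol $\rho^a\sigma^b$ denotes the unique $y=y\mathsf s(\sigma)$ of degree $c$ with $y\sigma^{-b}=\rho^a$, if there is one. Put
$$
N_{\rho,\sigma}(p):=\log\|\rho^a\sigma^b\|,
$$
with the value $+\infty$ if the product does not exist. For $b<0$, finiteness implies $\rho\ll\sigma$.

For states, $D_{\alpha,z}(\rho\|\sigma)=-N_{\rho,\sigma}(p)/b$; see [HJ24, Definition 2.1, Lemma 2.3]. We let $D_{1,z}=D$ be the relative entropy. By (L1), $N_{\rho,\sigma}$ is nonincreasing in $a$, nonpositive for $b\ge0$, and nonnegative for $b\le0$.

For $B\neq0$ of degree $\beta>0$, let $[B]$ be the state with $|B|=\|B\|\,[B]^\beta$. Polar decomposition gives
$$
\rho^a=yB\quad\Longrightarrow\quad N_{\rho,[B]}(a,-\beta)\le\log\|y\|+\log\|B\|.\tag{2.1}
$$

For states $\rho\ll\sigma$, let $L_{\rho,\sigma}$ be a random variable with the spectral distribution of $-\log\Delta_{\sigma,\rho}$ in the vector $\rho^{1/2}$, where $\Delta_{\sigma,\rho}$ is the relative modular operator. Its mean is $D(\rho\|\sigma)$. By [Hia21, Theorem 3.6],
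$$
Q_{1+t}(\rho\|\sigma):=\exp\Big(2N_{\rho,\sigma}\big(\tfrac{1+t}2,-\tfrac t2\big)\Big)=\mathbb E\,e^{tL_{\rho,\sigma}},\qquad t>-1.\tag{2.2}
$$

We use basic convex analysis [Roc70] freely. In particular, a convex function is differentiable at an interior point if it has a unique subgradient there, or has all partial derivatives there. A differentiable convex function on an open set is $C^1$.

## 3. Log-Convexity in Noncommutative $L_p$ Spaces

The main result of this section is Proposition 5, on the function $N_{\rho,\sigma}$. We start with the estimate that takes the place of complex interpolation. All operators below are homogeneous, that is, they have a degree.

**Lemma 1 (Spectral Radius Inequalities).**

(a) *If $XY$ is self-adjoint, then $\|XY\|\le\|YX\|$.*

(b) *Let $\rho$ be a state, $a_0,a_1>0$, $a=\frac12(a_0+a_1)$ and $\delta=|a-a_0|$. Suppose that $y_0,y,y_1$ have left supports under $\mathsf s(\rho)$, that $y=\rho^\delta y'$ for some $y'$, and that for some $m=m^*$,*
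$$
\rho^{a_0}ym=\rho^ay_0,\qquad\rho^ay_1m=\rho^{a_1}y.\tag{3.1}
$$
*Then $\|y\|^2\le\|y_0\|\|y_1\|$.*

*Proof.* For (a), take $n$-th roots in $\|XY\|^{n+1}=\|X(YX)^nY\|\le\|X\|\|YX\|^n\|Y\|$.

For (b), put $Y=yy^*$ and $Z=y_0y_1^*$. By (3.1),
$$\rho^aZ\rho^a=\rho^{a_0}y(\rho^ay_1m)^*=\rho^{a_0}Y\rho^{a_1}.$$
Cancelling powers of $\rho$ gives $\rho^\delta Z'=Y\rho^\delta$, where $Z'=Z$ if $a_0\le a_1$ and $Z'=Z^*$ otherwise. Hence $Y^{n+1}=Y^n\rho^\delta y'y^*=\rho^\delta Z'^ny'y^*$. Taking norms and $n$-th roots yields $\|Y\|\le\|Z\|\le\|y_0\|\|y_1\|$. ∎

**Lemma 2 (Overlap Bound).** *For states $\sigma_0,\sigma_1$ and $0<\kappa\le\min\{\beta_0,\beta_1,\frac12\}$,*
$$\log\|\sigma_1^{\beta_1}\sigma_0^{\beta_0}\|\le-\tfrac\kappa8\|\sigma_0-\sigma_1\|^2 .$$

*Proof.* The function $g(t)=\|\sigma_1^t\sigma_0^t\|\le1$ is nonincreasing by (L1), and $g(t)^2\le g(2t)$ by Lemma 1(a). The least integer $j\ge0$ with $2^j\kappa\ge\frac14$ satisfies $2^{-j}\ge2\kappa$. Therefore $\|\sigma_1^{\beta_1}\sigma_0^{\beta_0}\|\le g(\kappa)\le g(\frac14)^{2\kappa}$. Finally,
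$$g(\tfrac14)^2=1-\tfrac12\|\sigma_0^{1/2}-\sigma_1^{1/2}\|^2\le1-\tfrac18\|\sigma_0-\sigma_1\|^2.\qquad∎$$

The next lemma collects three technical facts, proved in Appendix A. Compare [Kat23] for (a). For matrices, (c) follows from Epstein's theorem [Eps73] when $z>1$.

**Lemma 3.** *Let $\rho,\omega$ be states and $p\in\Pi$.*

(a) *Let $b=-\beta<0$. Then $\sigma\mapsto N_{\rho,\sigma}(p)$ is lower semicontinuous on $L_1(\mathcal M)_+$, and $\sigma^{2\beta}\le\sigma'^{2\beta}$ implies $N_{\rho,\sigma'}(p)\le N_{\rho,\sigma}(p)$.*

(b) *For $h=h^*\in\mathcal M$, we have $\log\|\omega^ce^{th}\|=t\operatorname{tr}(\omega h)+O(t^2)$.*

(c) *Let $b>0$ and $r=b/\min\{c,\frac12\}$. Then $T\mapsto\|\rho^aT^{b/r}\|^{1/c}$ is concave on the positive elements of degree $r$.*

The following observation transfers information from the Petz line to other directions.

**Lemma 4 (Behavior near the Axis).** *Let $\Phi:\Pi\to(-\infty,\infty]$ be convex, zero on the axis, finite for $b>0$, and finite at some point with $b<0$.*

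(a) *$\Phi$ is finite in a neighborhood of the axis.*

(b) *If $\Phi(\frac12-t,t)=-\ell t+o(t)$, then $\Phi$ has gradient $(0,-\ell)$ at every point of the axis, and $\Phi(a,b)\ge-\ell b$ on $\Pi$.*

(c) *If $\Phi(\frac12-t,t)=-\ell t+vt^2+o(t^2)$, then $\Phi(\frac12,t)$ has the same expansion.*

*Proof.* The segment from the given point through any point of the axis continues into the open set $\{b>0\}$. This proves (a).

A subgradient at a point of the axis has the form $(0,\xi)$, and its defining inequality is $\Phi(a,b)\ge\xi b$ on $\Pi$. Restricting this to the Petz line forces $\xi=-\ell$, which proves (b).

For (c), let $\Psi=\Phi+\ell b$. Along the two rays $\lambda\mapsto(\frac12\mp\frac14\pm\frac\lambda4,\lambda t)$, the quotient $\Psi/\lambda$ is nondecreasing. The rays pass through $(\frac12,t)$ at $\lambda=1$ and meet the Petz line at $\lambda_\pm=1/(1\pm4t)$. Hence $\Psi(\frac12,t)$ lies between the two numbers $\Psi(\frac12-\lambda_\pm t,\lambda_\pm t)/\lambda_\pm=vt^2+o(t^2)$. ∎

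Let $\rho\ll\sigma$ be states, and suppose that $y=\rho^a\sigma^b$ exists. We call $\omega=[y]$ the *escort state* at $p$, and put $\tilde\omega=[y^*]$. Then $\omega\ll\sigma$ and $\tilde\omega\ll\rho$. Whenever the arguments lie in $\Pi$,
$$
\begin{aligned}
N_{\rho,\sigma}(a,b+t)&=N_{\rho,\sigma}(p)+N_{\omega,\sigma}(c,t),\\
N_{\rho,\sigma}(a+t,b)&=N_{\rho,\sigma}(p)+N_{\tilde\omega,\rho}(c,t).
\end{aligned}\tag{3.2}
$$
To see this, write $y=\|y\|u\omega^c=\|y\|\tilde\omega^cu$ in polar form. For $t\ge0$, the products on the left of (3.2) are $y\sigma^t$ and $\rho^ty$. For $t<0$, they are the solutions $y'=\mathsf s(\rho)y'\mathsf s(\sigma)$ of $y'\sigma^{-t}=y$ and of $\rho^{-t}y'=y$, when these exist. Removing the factor $\|y\|u$, and taking adjoints in the second case, gives the products on the right. An identity of the first kind underlies [KR26].

**Proposition 5 (Joint Convexity for a Fixed Pair).** *For states $\rho\ll\sigma$, the function $N_{\rho,\sigma}:\Pi\to(-\infty,\infty]$ is convex. In the interior of the set where it is finite, it is differentiable with gradient $-\big(D(\tilde\omega\|\rho),D(\omega\|\sigma)\big)$.*

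*Proof.* First allow $\sigma$ to be unnormalized, and assume $\rho^d\le\lambda^d\sigma^d$ for some $d,\lambda>0$. For $0<2\beta\le d$, (L2) and (L3) give $\rho^\beta=\lambda^\beta k\sigma^\beta$ with a contraction $k$. Thus, on $\Pi\cap\{b>-d/2\}$, the function $N_{\rho,\sigma}$ is finite and locally bounded above, and $\rho^a\sigma^b$ has the left factor $\rho^{\min\{a,c\}}$.

Take nearby points $p_0,p_1$ in this set, with $b_0\ge b_1$ and midpoint $p$. Lemma 1(b) applies to $y_j=\rho^{a_j}\sigma^{b_j}$, $y=\rho^a\sigma^b$ and $m=\sigma^{b_0-b}$. So $N_{\rho,\sigma}$ is locally midpoint convex and locally bounded above, and therefore convex on this set.

In general, we use the regularization $\sigma_\varepsilon=(\sigma^d+\varepsilon\rho^d)^{1/d}$ from [HJ24]. For $b>-d/2$ we have $N_{\rho,\sigma_\varepsilon}(p)\to N_{\rho,\sigma}(p)$, by continuity if $b\ge0$ and by Lemma 3(a) if $b<0$. Since $d$ is arbitrary, $N_{\rho,\sigma}$ is convex on $\Pi$.

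At an interior point, (3.2) shows that $N_{\omega,\sigma}$ and $N_{\tilde\omega,\rho}$ satisfy the hypotheses of Lemma 4. By part (a), their moment generating functions (2.2) are finite near $0$. Part (b) then applies with $\ell=D(\omega\|\sigma)$ and $\ell=D(\tilde\omega\|\rho)$, respectively. By (3.2), this gives both partial derivatives. ∎

**Lemma 6 (Equality Case).** *Let $\rho\ll\sigma$ be states. Suppose that $N_{\rho,\sigma}$ is finite and affine on a nondegenerate segment of the Petz line or of the sandwiched line. Then $L_{\rho,\sigma}$ is almost surely a constant $\ell$, and*
$$\rho^a\sigma^b=e^{-b\ell}\rho^{a+b}\qquad\text{for all }(a,b)\in\Pi.\tag{3.3}$$

*Proof.* On the Petz line, equality in the Cauchy–Schwarz inequality for (2.2) makes $L_{\rho,\sigma}$ constant. For $0<t<\frac12$ it follows that
$$\|\rho^{1/2-t}\sigma^t-e^{-t\ell}\rho^{1/2}\|^2=Q_{1-2t}-2e^{-t\ell}Q_{1-t}+e^{-2t\ell}=0 .$$
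Hence $\mathsf s(\rho)\sigma^t=e^{-t\ell}\rho^t$. Multiplying such identities extends this to all $t>0$, and (3.3) follows for both signs of $b$.

On the sandwiched line, let $\omega$ be the escort state at an interior point of the segment. By (3.2), $N_{\omega,\sigma}(c,t)=-\ell t$ for some $\ell$ and all small $|t|$. By Proposition 5, the convex function $N_{\omega,\sigma}(a',b')+\ell b'$ is nonnegative. It vanishes on the axis and on a segment crossing the axis, so it vanishes on their convex hull. This hull contains a segment of the Petz line.

The first case now gives (3.3) for the pair $(\omega,\sigma)$. By (3.2), $N_{\rho,\sigma}$ is therefore affine on the entire sandwiched line. Repeat the argument at $(\frac12,0)$, where the escort state is $\rho$ itself. ∎

## 4. Noncommutative Rényi and Augustin Information

Let $P$ have finite support $\mathcal X$. Put $\overline W=\sum_xP(x)W_x$, and let $I=\sum_xP(x)D(W_x\|\overline W)$ be the Holevo information. Donald's identity [OP93] states that
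$$\sum_xP(x)D(W_x\|\sigma)=I+D(\overline W\|\sigma),\tag{4.1}$$
so $I_{1,z}=I$, with unique minimizer $\overline W$.

To treat both informations together, define for $n\in\mathbb R^{\mathcal X}$
$$M^{\mathtt r}_c(n):=c\log\sum_xP(x)e^{n_x/c},\qquad M^{\mathtt a}_c(n):=\sum_xP(x)n_x .$$
Both are smooth and jointly convex in $(c,n)$, the first being the perspective of a convex function. The weights $\pi_x:=\partial M_c/\partial n_x$ are positive and sum to one. Set
$$
f(p,\sigma):=M_c\big((N_{W_x,\sigma}(p))_x\big),\qquad
F(p):=-b\,I_{\alpha,z}=\begin{cases}\inf_\sigma f(p,\sigma),&b\le0,\\ \sup_\sigma f(p,\sigma),&b\ge0.\end{cases}
$$
If $\overline W\ll\sigma$, then $f(\cdot,\sigma)$ is convex by Proposition 5.

The function $F$ is finite. For $b>0$ we have $-\infty<f(p,\overline W)\le F(p)\le0$. For $b=-\beta<0$, take $d\ge\max\{1,2\beta\}$ and $\varphi=(\sum_xW_x^d)^{1/d}$. Then $\operatorname{tr}\varphi\le|\mathcal X|$ by (L1), and $W_x^\beta=k_x\varphi^\beta$ with contractions $k_x$. Hence (2.1) gives
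$$0\le F(p)\le|b|\log|\mathcal X|,\qquad b\le0.\tag{4.2}$$

The next inequality is the central step of the paper.

**Proposition 7 (Geometric Mean Inequality).** *Let $p_j=(a_j,-\beta_j)\in\Pi$ with $\beta_j>0$ for $j=0,1$. Let $p=(a,-\beta)$ be their midpoint, and assume $|a-a_0|\le c=a-\beta$. Put $\kappa=\min\{\beta_0,\beta_1,\frac12\}$. Then, for all states $\sigma_0,\sigma_1$,*
$$
F(p)\le\frac{f(p_0,\sigma_0)+f(p_1,\sigma_1)}2-\frac\kappa{32}\|\sigma_0-\sigma_1\|^2 .\tag{4.3}
$$

We first make $\sigma_0^{2\beta_0}$ and $\sigma_1^{2\beta_1}$ comparable to powers of one density. Their geometric mean $G$ can then be formed by a polar decomposition, without inverting any density. A power of $G$ serves as the comparison state at $p$.

*Proof.* We may assume that the right side is finite and that $\beta_0\le\beta_1$. Choose $d\ge2\beta_1$ and let $\varphi=(\sigma_0^d+\sigma_1^d+\sum_xW_x^d)^{1/d}$. We work in the corner of $\mathcal M$ given by $\mathsf s(\varphi)$, where $\varphi$ is faithful. For $\varepsilon>0$ put
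$$B_j=\big(\sigma_j^{2\beta_j}+\varepsilon\varphi^{2\beta_j}\big)^{1/2}.$$
By (L3), $\varepsilon\varphi^{2\beta_j}\le B_j^2\le(1+\varepsilon)\varphi^{2\beta_j}$. By (L2), $B_j=g_j\varphi^{\beta_j}$ with $g_j$ invertible in the algebra.

The operator $w=g_1\varphi^{\beta_1-\beta_0}g_0^{-1}$ has degree $\beta_1-\beta_0\ge0$ and satisfies $wB_0=B_1$. It has full left and right support, so $w=Um^2$ with $U$ unitary and $m=|w|^{1/2}$. Define
$$B:=mB_0,\qquad G:=B^*B=B_0U^*B_1 .$$

*Step 1: $G$ dominates the outputs.* The positive operator $H=(g_0^{-1})^*\varphi^{\beta_1-\beta_0}g_0^{-1}$ equals $(g_0^{-1})^*g_1^{-1}w$. So $H^2\le C^2|w|^2$ for some constant $C$, and $H\le C|w|$ by (L3). Consequently
$$W_x^{2\beta}\le\varphi^{2\beta}=B_0HB_0\le CG.$$
By (L2), $W_x^\beta=k_xB$ for some bounded $k_x$.

*Step 2: the estimate for each letter.* Fix $x$, and write $\rho=W_x$ and $y=\rho^ck_x$. By (L2), $\sigma_j^{\beta_j}$ is a contraction times $B_j$. Absorbing $U$ into $y_1$, we obtain $y_0,y_1$ with $\log\|y_j\|\le N_{\rho,\sigma_j}(p_j)$ and
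$$\rho^{a_0}=y_0B_0,\qquad\rho^a=ymB_0,\qquad\rho^{a_1}=y_1m^2B_0 .$$
Both $B_0$ and $m$ have full support and can be cancelled. This gives (3.1) and the support conditions of Lemma 1(b). Since $|a-a_0|\le c$, that lemma applies. Together with (2.1), it yields
$$N_{W_x,[B]}(p)\le\tfrac12N_{W_x,\sigma_0}(p_0)+\tfrac12N_{W_x,\sigma_1}(p_1)+\tfrac12\log\|G\| .$$
By the properties of $M_c$,
$$F(p)\le\tfrac12f(p_0,\sigma_0)+\tfrac12f(p_1,\sigma_1)+\tfrac12\log\|G\| .$$

*Step 3: the norm of $G$.* Since $G\ge0$,
$$\|G\|^2=\|B_0U^*B_1B_0U^*B_1\|\le\|B_0\|\,\|B_1B_0\|\,\|B_1\| .$$
As $\varepsilon\to0$, the right side tends to $\|\sigma_1^{\beta_1}\sigma_0^{\beta_0}\|$. Lemma 2 completes the proof. ∎

### 4.1. Existence of the Mean

To differentiate $F$, we need an optimizer at which the objective stays finite for nearby parameters. Equation (4.4) below is the analogue of the fixed-point equations in [Nak18, MO21, RGT24]. Uniform convexity was used for a similar existence statement in [CGH22].

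**Proposition 8 (Rényi and Augustin Means).** *Let $p\in\Pi$ with $b<\frac12$ and $b\ne0$. There is a unique state $\sigma_p$, called the mean, with $f(p,\sigma_p)=F(p)$. Every optimizing sequence converges to it, and $\overline W\ll\sigma_p$.*

*Let $\omega_x$ be the escort state of $(W_x,\sigma_p)$ at $p$, and let $\pi_x$ be the weights at the optimum. Then*
$$\sigma_p=\sum_x\pi_x\omega_x,\tag{4.4}$$
$$N_{W_x,\sigma_p}(a,b-t)\le N_{W_x,\sigma_p}(p)-t\log\pi_x,\qquad0\le t<\min\{c,\tfrac12\}.\tag{4.5}$$
*Moreover, $f(\cdot,\sigma_p)$ is finite and differentiable near $p$.*

*Proof.* For $b<0$, (4.3) with $p_0=p_1$ shows that every minimizing sequence is Cauchy. Its limit is a minimizer by Lemma 3(a). Finiteness gives $\overline W\ll\sigma_p$.

For $b>0$, the number $r$ in Lemma 3(c) is less than one. The function $g(T)=f(p,T^{1/r})$, defined by the same formula for unnormalized arguments, is concave on positive elements of degree $r$. By scaling,
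$$g(T)\le F(p)+\tfrac br\log\|T\|.\tag{4.6}$$
If $\|T_n\|=1$ and $g(T_n)\to F(p)$, then concavity and (4.6) give $\|\frac12(T_n+T_{n'})\|\to1$. By uniform convexity, $T_n$ converges to some $T$, and $\sigma_p=T^{1/r}$ is optimal by continuity. For either sign of $b$, uniqueness follows by interlacing optimizing sequences.

Next we check the support for $b>0$. Let $q=1-\mathsf s(\sigma_p)$, suppose $qW_x\ne0$, and put $K=qW_x^rq$. Then $W_x^aK^{b/r}\ne0$, so the concave function $\varepsilon\mapsto g(T+\varepsilon K)$ tends to $+\infty$ as $\varepsilon\to\infty$. On the other hand, $TK=0$ gives $\log\|T+\varepsilon K\|=O(\varepsilon^{1/r})=o(\varepsilon)$ as $\varepsilon\to0$. By (4.6) the initial slope of that function is nonpositive, a contradiction.

To prove (4.4), write $\sigma=\sigma_p$ and $y_x=W_x^a\sigma^b$, and take $h=h^*\in\mathcal M$. For $b>0$,
$$f\big(p,[e^{th}\sigma^b]\big)=M_c\big((\log\|y_xe^{th}\|)_x\big)-\log\|\sigma^be^{th}\| .$$
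For $b=-\beta<0$, apply (2.1) to $W_x^a=(y_xe^{th})(e^{-th}\sigma^\beta)$ to get
$$F(p)\le M_c\big((\log\|y_xe^{th}\|)_x\big)+\log\|\sigma^\beta e^{-th}\| .$$
In each case the right side has an extremum at $t=0$. By Lemma 3(b), its derivative there is $\sum_x\pi_x\operatorname{tr}(\omega_xh)-\operatorname{tr}(\sigma h)$. This proves (4.4).

In particular $\omega_x\le\sigma/\pi_x$. For $0<t\le\frac12$, (L2) and (L3) give $\omega_x^t=\pi_x^{-t}k\sigma^t$ with a contraction $k$. Now (3.2) gives (4.5). Each $N_{W_x,\sigma}$ is thus finite at a point directly below $p$ and on $\{b\ge0\}$. By convexity it is finite near $p$, and Proposition 5 applies. ∎

## 5. Properties of Auxiliary Functions

In this section $\mathcal M$ is arbitrary, and each statement holds for both the Rényi and the Augustin information. We prove concavity first, then differentiability, and then strictness. We use the identities
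$$
E_0(s,\gamma,P)=-2\gamma F\Big(\frac1{2\gamma},\frac s{2\gamma}\Big),\qquad
(\alpha-1)I_{\alpha,z}=2zF\Big(\frac\alpha{2z},\frac{1-\alpha}{2z}\Big).\tag{5.1}
$$
Up to sign, both are affine slices of the perspective of $F$. Convexity, and affinity on segments, therefore pass between the three parametrizations.

**Theorem 9 (Joint Concavity in Order).** *Let $P$ be finitely supported. Then $(s,\gamma)\mapsto E_0(s,\gamma,P)$ is finite and jointly concave on $(-1,\infty)\times(0,\infty)$. Equivalently, $(\alpha-1)I_{\alpha,z}$ is jointly convex on $(0,\infty)^2$. In particular, the Petz and sandwiched auxiliary functions are concave and continuous on $(-1,\infty)$.*

*Proof.* We show that $F$ is convex on $\Pi$.

On $\{b<0\}$, it is locally midpoint convex by Proposition 7 and locally bounded by (4.2), hence convex. By (4.2), convexity extends to $\{b\le0\}$.

On $\{b\ge0\}$, continuity allows us to restrict the supremum to the dense set of states with $\overline W\ll\sigma$. So $F$ is a supremum of convex functions there.

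It remains to cross the axis. Let $b_0>0>b_1$, and suppose that $(1-\theta)p_0+\theta p_1$ lies on the axis. If $f(p_1,\sigma)<\infty$, then $\overline W\ll\sigma$, and convexity of $f(\cdot,\sigma)$ gives
$$0\le(1-\theta)f(p_0,\sigma)+\theta f(p_1,\sigma)\le(1-\theta)F(p_0)+\theta f(p_1,\sigma).$$
Taking the infimum over $\sigma$ yields $0\le(1-\theta)F(p_0)+\theta F(p_1)$. Along any line crossing the axis, the left derivative at the crossing is therefore at most the right derivative. Hence $F$ is convex on that line. ∎

**Corollary 10 (Countable Priors).** *If $P$ is countably supported, then $E_0(s,\gamma,P)$, with values in $[-\infty,0]$, is jointly concave on $(-1,0)\times(0,\infty)$.*

*Proof.* Let $f_n$ be the objective with the sum in $M_c$ restricted to the first $n$ letters, of total mass $\mu_n$. It differs from the objective of the conditioned prior by the factor $\mu_n$ in the Augustin case, and by the term $c\log\mu_n$ in the Rényi case. On $\{b<0\}$, the functions $F_n=\inf_\sigma f_n$ are therefore convex, and $f_n\uparrow f$. It suffices to show $F\le\sup_nF_n$.

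Suppose $\sup_nF_n(p)<\infty$, and let $\sigma_n$ minimize $f_n(p,\cdot)$. For $n\le n'$, (4.3) gives
$$\tfrac{\mu_n\kappa}{16}\|\sigma_n-\sigma_{n'}\|^2\le F_{n'}(p)-F_n(p).$$
So $\sigma_n$ converges to a state $\sigma$. Lemma 3(a) gives $f_n(p,\sigma)\le\sup_{n'}F_{n'}(p)$ for every $n$. Let $n\to\infty$. ∎

We return to finitely supported priors. Put $L_x=L_{W_x,\overline W}$ and define the *information variances*
$$V^{\mathtt r}:=\sum_xP(x)\,\mathbb E(L_x-I)^2,\qquad V^{\mathtt a}:=\sum_xP(x)\operatorname{Var}L_x .$$
Since $W_x\le\overline W/P(x)$, (L2) and (L3) give $Q_{3/2}(W_x\|\overline W)<\infty$. By (2.2), both variances are finite. We write $V$ for the one that matches the information considered.

**Theorem 11 (Differentiability in Order).** *Let $P$ be finitely supported.*

(a) *The function $E_0(s,\gamma,P)$ is continuously differentiable on $\{\gamma>0,\ -1<s<\gamma\}$. For $\alpha\ne1$ in this region, the gradient of $I_{\alpha,z}$ equals that of the objective in (1.1) with $\sigma$ held fixed at the mean.*

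(b) *The Petz information $I_{\alpha,1}$ is $C^1$ on $(0,\infty)$, and the sandwiched information $I_{\alpha,\alpha}$ is $C^1$ on $(\frac12,\infty)$. At $\alpha=1$ both have derivative $V/2$, which is also the derivative of the objective with $\sigma=\overline W$ fixed.*

Away from order one, we compare $F$ with $f(\cdot,\sigma_p)$. Near order one, (4.5) supplies exponential moments that are uniform in the moving mean.

*Proof. Step 1: $b<0$.* The convex function $F$ lies below $f(\cdot,\sigma_p)$ and agrees with it at $p$. So every subgradient of $F$ at $p$ equals $\nabla f(p,\sigma_p)$.

*Step 2: $0<b<\frac12$.* Fix a direction $v$ and a small $\tau>0$. For $0<t<\tau$, let $\sigma^{(t)}=\sigma_{p+tv}$. Convexity gives
$$F(p+tv)\le(1-\tfrac t\tau)f(p,\sigma^{(t)})+\tfrac t\tau f(p+\tau v,\sigma^{(t)}).\tag{5.2}$$
Since $f\le0$ here and $F$ is continuous, $f(p,\sigma^{(t)})\to F(p)$ as $t\to0$. By Proposition 8, $\sigma^{(t)}\to\sigma_p$. Inserting $f(p,\sigma^{(t)})\le F(p)$ in (5.2) and letting $t\to0$ bounds the directional derivative:
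$$F'(p;v)\le\frac{f(p+\tau v,\sigma_p)-f(p,\sigma_p)}\tau .$$
Letting $\tau\to0$ gives $F'(p;v)\le\nabla f(p,\sigma_p)\cdot v$ for all $v$. Again $\nabla f(p,\sigma_p)$ is the only subgradient.

*Step 3: uniform moments near order one.* For $0<|t|\le\frac14$, let $\sigma_t$ be the Petz mean of order $1+t$. Put $\sigma_0=\overline W$ and $\phi(t)=tI_{1+t,1}$; the function $\phi$ is bounded on this range. By (4.5) and monotonicity of $N$ in $a$,
$$Q_{3/2+t}(W_x\|\sigma_t)\le\pi_x^{-1/2}\,Q_{1+t}(W_x\|\sigma_t).$$
The right side is bounded uniformly in $t$. In the Augustin case, $\pi_x=P(x)$ and $Q_{1+t}\le\max\{1,e^{\phi(t)/P(x)}\}$. In the Rényi case, $\pi_x=P(x)Q_{1+t}e^{-\phi(t)}$, so the right side equals $\pi_x^{1/2}e^{\phi(t)}/P(x)$.

Also $Q_{3/4}\le1$. By (2.2), the functions $\zeta\mapsto Q_{1+\zeta}(W_x\|\sigma_t)$ therefore extend analytically to $|\operatorname{Re}\zeta|<\frac14$, with a uniform bound. They equal $1$ at $\zeta=0$. Define, in the Rényi and Augustin cases respectively,
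$$\psi_t(\zeta)=\log\sum_xP(x)Q_{1+\zeta}(W_x\|\sigma_t),\qquad\psi_t(\zeta)=\sum_xP(x)\log Q_{1+\zeta}(W_x\|\sigma_t).$$
These are analytic and uniformly bounded on a fixed disc about $0$.

*Step 4: expansion at order one.* We have $\phi(t)=\psi_t(t)$, $\psi_0''(0)=V$, and $\psi_t'(0)=I+D(\overline W\|\sigma_t)$ by (4.1). Taylor's formula and optimality of $\sigma_t$ give
$$
I_{1+t,1}=I+D(\overline W\|\sigma_t)+\tfrac t2\psi_t''(0)+O(t^2)\ \le\ \frac{\psi_0(t)}t=I+\tfrac t2V+O(t^2).\tag{5.3}
$$
Thus $D(\overline W\|\sigma_t)\to0$, and $\sigma_t\to\overline W$ by Pinsker's inequality. It follows that $\psi_t(\zeta)\to\psi_0(\zeta)$ for small real $\zeta<0$, where $Q_{1+\zeta}$ is norm continuous. Vitali's theorem gives $\psi_t''(0)\to V$. Since $D(\overline W\|\sigma_t)\ge0$, (5.3) yields
$$I_{1+t,1}=I+\tfrac t2V+o(t).$$

Equivalently, $F(\frac12-b,b)=-Ib+Vb^2+o(b^2)$. By Lemma 4(b), $F$ is differentiable on the axis, which completes (a). By Lemma 4(c), also $I_{1+t,1+t}=I+\frac t2V+o(t)$. Applying Lemma 4(c) to $f(\cdot,\overline W)$ gives the statement with $\sigma=\overline W$ fixed.

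*Step 5: continuity of the derivative at order one.* Now let $\phi(t)$ be either $tI_{1+t,1}$ or $tI_{1+t,1+t}$. It is convex and $C^1$, and equals $It+\frac12Vt^2+o(t^2)$. The derivative $\phi'(t)$ lies between the slopes of the chords from $t$ to $(1\pm\varepsilon)t$, which are $I+(1\pm\frac\varepsilon2)Vt+o(t)$. Hence $\phi'(t)=I+Vt+o(t)$, and
$$\big(\phi(t)/t\big)'=\frac{t\phi'(t)-\phi(t)}{t^2}\longrightarrow\frac V2 .\qquad∎$$

**Remark 5.1.** Theorem 11 proves, for the Petz and sandwiched versions on the stated ranges, the derivative formula conjectured in [CGH22, Section 7]. Combining it with Proposition 5 and (4.4) shows that $\partial_sE_0^{\mathtt a}(s,\gamma,P)$ is the Holevo information of the escort ensemble $\{P(x),\omega_x\}$.

**Theorem 12 (Strict Concavity).** *Let $P$ be finitely supported.*

(a) *If $V>0$, then $E_0(s,P)$ is strictly concave on $(-1,\infty)$, and $E_0^*(s,P)$ is strictly concave on $(-1,1)$.*

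(b) *If $V=0$, then $E_0(s,\gamma,P)=sI$ whenever $\gamma>0$ and $-1<s<\gamma$.*

*Proof.* (a) Suppose that strictness fails. Then $F$ is affine on a segment $[p_0,p_1]$ of the Petz or sandwiched line. Shrinking it, we may assume that it lies in $\{0<b<\frac12\}$, or lies in $\{b<0\}$ and satisfies the hypothesis of Proposition 7. Let $p$ be its midpoint.

If $b<0$, then (4.3) forces $\sigma_{p_0}=\sigma_{p_1}=:\sigma$. If $b>0$, put $\sigma=\sigma_p$. In both cases,
$$F(p)\le f(p,\sigma)\le\tfrac12f(p_0,\sigma)+\tfrac12f(p_1,\sigma)\le F(p).$$
Hence $\sigma=\sigma_p$, and $f(\cdot,\sigma)$ is affine on the segment. As $M_c$ is convex and strictly increasing in each entry, every $N_{W_x,\sigma}$ is affine there as well.

Lemma 6 shows that each $L_{W_x,\sigma}$ is a constant $\ell_x$ and that $\omega_x=W_x$. In the Rényi case, $f/c=\log\sum_xP(x)e^{(\alpha-1)\ell_x}$ is affine in $\alpha$ on an interval, so all $\ell_x$ are equal. In both cases, then, $\pi_x=P(x)$. Now (4.4) gives $\sigma=\overline W$, and hence $V=0$.

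(b) Each $L_x$ is a constant $\ell_x$, with $\sum_xP(x)\ell_x=I$. In the Rényi case all $\ell_x$ equal $I$. By (2.2) and Lemma 6, (3.3) holds for each pair $(W_x,\overline W)$. By Lemma 4(b), the convex function $F+bI$ is nonnegative. For $b<0$ it vanishes, because $F(p)\le f(p,\overline W)=-bI$.

For $0<b<\frac12$, (3.3) gives $\sum_xP(x)e^{2b\ell_x}W_x^{1-2b}\,\overline W^{2b}=\overline W$. Cancel $\overline W^{2b}$ and pair with $\sigma^{2b}$, for any state $\sigma$. This gives
$$\sum_xP(x)\exp\big(2b\ell_x+2N_{W_x,\sigma}(\tfrac12-b,b)\big)=\operatorname{tr}\big(\overline W^{1-2b}\sigma^{2b}\big)\le1 .$$
Thus $F(\frac12-b,b)\le-bI$, directly in the Rényi case and by Jensen's inequality in the Augustin case. So $F+bI$ vanishes on the axis and on the Petz line. Their convex hull contains $\Pi\cap\{0<b<\frac12\}$, which proves (b). ∎

**Remark 5.2 (Sharpness).** Take $k\ge2$ orthogonal pure states and the uniform prior. Then $V=0$, so $F=-b\log k$ for $b<\frac12$. For $b\ge\frac12$ we have $N_{W_x,\sigma}=\frac12\log\langle x|\sigma^{2b}|x\rangle$ and $\operatorname{tr}\sigma^{2b}\le1$. Jensen's inequality gives $F\le-\frac12\log k$, and the uniform superposition attains this value. Therefore
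$$E_0(s,\gamma,P)=\min\{s,\gamma\}\log k ,$$
and differentiability fails at every point of the line $s=\gamma$.

## 6. Applications in Error Exponent Analysis

For matrices, the Legendre transform of $E_0^{\mathtt a,*}$ over $(-1,0)$ is the strong converse exponent of constant composition codes [MO21]. We record two consequences for such entropic exponents on an arbitrary output algebra. The first extends the minimax identity of [CGH22].

**Proposition 13 (Minimax Identity).** *For a channel with finite input alphabet, every $\gamma>0$ and every rate $R$,*
$$\min_P\sup_{-1<s<0}\{E_0(s,\gamma,P)-sR\}=\sup_{-1<s<0}\min_P\{E_0(s,\gamma,P)-sR\}.$$

*Proof.* For $b=-\beta<0$, replace $\sigma^{2\beta}$ by $\sigma^{2\beta}+\varepsilon\sum_xW_x^{2\beta}$, summing over the whole alphabet, and normalize. By Lemma 3(a), the infimum defining $F$ can thus be restricted to states for which all $N_{W_x,\sigma}(p)$ are finite. For these states, $f$ is continuous and concave in $P$. So $E_0$ is convex and lower semicontinuous in $P$. Apply Theorem 9 and Sion's minimax theorem [Sio58]. ∎

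**Proposition 14 (Regularity of the Exponent).** *Let $P$ be finitely supported with $V>0$. Let $\mathcal E$ be the Petz auxiliary function on $J=(-1,\infty)$ or the sandwiched one on $J=(-1,1)$, and put $E(R)=\sup_{s\in J}\{\mathcal E(s)-sR\}$. For $R$ in the open interval $\mathcal E'(J)$, which contains $I$, the supremum is attained at a unique point $s_R$. On this interval $E$ is $C^1$ and strictly convex, and*
$$E(R)=\frac{(R-I)^2}{2V}+o\big((R-I)^2\big)\qquad\text{as }R\to I .$$

*Proof.* By Theorems 11 and 12, $\mathcal E'$ is continuous and strictly decreasing. Hence $s_R=(\mathcal E')^{-1}(R)$ and $E'(R)=-s_R$. Theorem 11(b) gives $\mathcal E'(s)=I-Vs+o(s)$. Invert this and integrate from $E(I)=0$. ∎

## 7. Conclusions and Open Problems

For finitely supported priors, the auxiliary functions are jointly concave on every von Neumann algebra and throughout the $\alpha$-$z$ family. They are continuously differentiable for $z>1-\alpha$. In that region, a single variance decides whether the Petz and sandwiched versions are strictly concave or linear. The following questions are not settled here.

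- Do Theorems 11 and 12 hold for the log-Euclidean version, about which [CGH22] also asks?
- Under which moment conditions do they extend to priors of infinite support?
- Are the auxiliary functions twice continuously differentiable for $z>1-\alpha$?

## Appendix A. Proof of Lemma 3

*Proof of (a).* If $\sigma^{2\beta}\le\sigma'^{2\beta}$, then $\sigma^\beta=k\sigma'^\beta$ for a contraction $k$. If $y=\rho^a\sigma^b$ exists, so does $y'=\rho^a\sigma'^b=yk$, and $y'y'^*\le yy^*$. This proves monotonicity.

Now let $\sigma_n\to\sigma$ with $N_{\rho,\sigma_n}(p)\le C$, and put $A=\sigma^{2\beta}$. Passing to a subsequence, assume $\|\sigma_n^{2\beta}-A\|\le4^{-n}$. The series $T=\sum_n2^n|\sigma_n^{2\beta}-A|$ converges. The operators $A_n=A+2^{-n}T$ dominate $\sigma_n^{2\beta}$ and decrease to $A$. By the first paragraph, $\rho^a=y_nA_n^{1/2}$, where $Y_n=y_ny_n^*$ increases and $\|Y_n\|\le e^{2C}$.

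Choose $\theta\in(0,1]$ so that $Y_n^\theta$ has degree less than one. For $n\le n'$ we have $\|\frac12(Y_n^\theta+Y_{n'}^\theta)\|\ge\|Y_n^\theta\|$. By uniform convexity, $Y_n^\theta$ is Cauchy, so $Y_n$ converges to some $Y$. Positivity of the matrices $\begin{pmatrix}Y_n&\rho^a\\\rho^a&A_n\end{pmatrix}$ passes to the limit, since the positive cone is closed in the measure topology. By (L2), $\rho^a=Y^{1/2}k\sigma^\beta$ for a contraction $k$. Hence $N_{\rho,\sigma}(p)\le C$. ∎

*Proof of (b).* Let $g(t)=\log\|\omega^ce^{th}\|$. For positive $k\in\mathcal M$, Lemma 1(a) gives $\|\omega^ck\|^2\le\|\omega^{2c}k^2\|$. Choose a power $n$ of two with $nc\ge\frac12$. Iterating and then using (L1),
$$g(t)\le\tfrac1n\log\|\omega^{1/2}e^{nth}\|=\tfrac1{2n}\log\operatorname{tr}(\omega e^{2nth})=t\operatorname{tr}(\omega h)+O(t^2).$$
Applying (L1) to $\omega^{2c}=(\omega^ce^{th})(e^{-th}\omega^c)$ gives $g(t)\ge-g(-t)$, which is the matching lower bound. ∎

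*Proof of (c).* First let $c\ge\frac12$, so that $z\le1$. The function is then $\|\rho^aT\rho^a\|^z$. It suffices to show that the norm is superadditive on positive elements of degree $1/z$. For $S=Y_0+Y_1$, write $Y_j^{1/2}=k_jS^{1/2}$ with $\sum_jk_j^*k_j=\mathsf s(S)$. By (L1),
$$\sum_j\|Y_j\|\le\sum_j\|k_jS^{z/2}\|^2\,\|S\|^{1-z}=\operatorname{tr}(S^z)\,\|S\|^{1-z}=\|S\| .$$

Now let $c<\frac12$. The function $\|\rho^aT^c\|^{1/c}$ is positively homogeneous, so we again prove superadditivity. Let $T=T_0+T_1$. Since $T_j\le T$, the Connes cocycle $k_j(\mathrm it)=T^{-\mathrm it}T_j^{\mathrm it}$ extends to a contraction-valued function on the strip $0\le\operatorname{Re}\zeta\le\frac12$ that is σ-weakly continuous, and analytic inside [Hia21, Lemma A.58]. It satisfies
$$T_j^t=T^tk_j(t)\quad(0<t\le\tfrac12),\qquad k_j(\zeta+\mathrm it)=T^{-\mathrm it}k_j(\zeta)T_j^{\mathrm it}.$$
In particular, $\sum_jk_j(\zeta)k_j(\zeta)^*\le1$ on the line $\operatorname{Re}\zeta=\frac12$.

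We may assume $\rho^aT^c\ne0$. Put $\omega=[\rho^aT^c]$ and $X_j=\omega^ck_j(c)$. Then $\|\rho^aT_j^c\|=\|\rho^aT^c\|\|X_j\|$, so we must show that $S:=\sum_j\|X_j\|^{1/c}\le1$. Assume $S>0$. Choose partial isometries $v_j$ with $X_jv_j=|X_j^*|$, and set
$$\nu_j=|X_j^*|^{1/c}/S,\qquad \chi(\zeta)=\sum_j\operatorname{tr}\big(k_j(\zeta)\,v_j\,\nu_j^{1-\zeta}\omega^\zeta\big).$$
For $0<\varepsilon<c$, the function $\chi$ is bounded and continuous on $\varepsilon\le\operatorname{Re}\zeta\le\frac12$ and analytic inside, and $\chi(c)=S^c$.

On $\operatorname{Re}\zeta=\varepsilon$, Hölder's inequality gives $|\chi|\le\sum_j(\operatorname{tr}\nu_j)^{1-\varepsilon}\le2^\varepsilon$. On $\operatorname{Re}\zeta=\frac12$, the Cauchy–Schwarz inequality gives
$$|\chi|^2\le\sum_j\operatorname{tr}(\omega k_jk_j^*)\,\sum_j\operatorname{tr}\nu_j\le1 .$$
By the three-lines theorem, $S^c\le2^\varepsilon$. Let $\varepsilon\to0$. ∎
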